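# A Short Proof That Exception-Based Updates Characterise the JU- and UA-Semantics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Updates of answer-set programs are traditionally defined by rejecting rules on syntactic grounds. Slota and Leite showed that two foundational semantics of this kind, JU and UA, can also be obtained by adding *exceptions* to the sets of RE-models of individual rules. On every finite sequence of non-disjunctive programs, their operators based on the exception functions $\delta_b$ and $\delta_d$ yield only JU-models, and those based on $\delta_c$ and $\delta_e$ yield only UA-models. All such models are obtained if no rule has the same atom in its head and body.

This paper gives a short, self-contained proof of the full theorem. Its basis is a *closed form* for a rule after any number of $\delta_b$- or $\delta_c$-updates: the result is determined by the original rule and the set of two-valued interpretations in which some update opposes it. The theorem then reduces to comparing two sets of rules in one fixed interpretation.

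## 1. Introduction

A knowledge base that describes a changing world must absorb information that contradicts what it already contains. In Classical Logic, this is usually done by operating on models [4]. For logic programs under the stable model semantics [3], the established methods operate on the rules themselves, which makes the two traditions hard to compare.

### Rule Updates

According to the *causal rejection principle*, a rule stays in force until a later rule with the opposite head becomes applicable. The JU-semantics of Leite and Pereira [5] applies the principle directly. The UA-semantics of Eiter et al. [2] adds that a rejected rule cannot reject others. Both inspect the heads and bodies of rules, and this is not easily avoided: operators that see only the SE-models of a program cannot respect both support and fact update [9].

### Exception-Based Updates

Slota and Leite [7, 10] represent each rule by its set of *RE-models* and update it by enlarging that set. Their central result [10, Theorem 23] states that, on sequences of non-disjunctive programs, four such constructions produce only JU- or UA-models, and produce all of them in the absence of local cycles. From it they derive the syntactic properties of these operators and their first result on state condensing [10, Theorem 22 and Corollary 24].

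Their proof is the only one of the full theorem that we know of. It passes through twelve auxiliary results in [10, Appendix B]. These determine the conflicts of a single rule, show that successive updates introduce their exceptions independently, and establish each inclusion by its own case analysis.

### Towards a Direct Proof

The main obstacle is that an updated set of RE-models need not belong to any rule, so its later conflicts cannot be read off from syntax. We remove the obstacle by writing down every set that can arise. Our contributions are as follows:

- We determine the conflicts of original and updated non-disjunctive rules at once, by counting the members of a three-element set.
- We obtain a closed form for iterated updates, which takes the place of the independence results.
- We describe the stable models of the updated program exactly, whether or not it has local cycles, and derive both inclusions for all four functions from this description.

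Several ingredients have precedents. The original proof already observes that exceptions come in pairs and so cannot force new truth values [10, Appendix B.3]; our count is a variant of this. Our reduction of $\delta_d$ and $\delta_e$ uses the subsumption idea of [10, Appendix B.4]. Recording later conflicts as a side condition on a rule is the idea behind the activation formulas of [8] and the earlier operator of Osorio and Cuevas [6]. Evaluating a partial interpretation through its completions goes back to van Fraassen [11]. No result from these works is assumed.

Section 2 recalls the definitions. Section 3 presents the closed form, Section 4 derives the theorem, and Section 5 concludes. The two appendices contain the proofs.

## 2. Background

All notions in this section follow [10].

### 2.1. Logic Programs

Fix a finite set of atoms. A *literal* is an atom $p$ or a *default literal* ${\sim}p$. These two are *complementary*, and $\overline L$ denotes the complement of $L$. A *rule* $\pi$ consists of two sets of literals, its head $H_\pi$ and body $B_\pi$, and a *program* is a set of rules. A rule is *non-disjunctive* if $|H_\pi|\le 1$, a *constraint* if $H_\pi=\emptyset$, and a *local cycle* if some atom occurs in both its head and its body. We identify a singleton head with its literal.

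An *interpretation* $J$ is a set of atoms, with ${\sim}$ read as classical negation. It *violates* $\pi$ if it satisfies all of $B_\pi$ and no literal of $H_\pi$, and *satisfies* $\pi$ otherwise. If $J$ satisfies every default literal of $B_\pi$ and none of $H_\pi$, the *reduct* $\pi^J$ is $\pi$ with its default literals removed. Otherwise $\pi^J$ is a tautology.

A *rule base* $\mathcal R$ is a set of rules and programs, and its reduct $\mathcal R^J$ is formed rule by rule. We call $J$ a *stable model* of $\mathcal R$ if it is a subset-minimal model of $\mathcal R^J$, and write $[\![\mathcal R]\!]_{\sf SM}$ for the set of stable models.

### 2.2. Robust Equivalence Models

A *three-valued interpretation* is a pair $X=(I,K)$ of interpretations with $I\subseteq K$. The set of these pairs is $\mathcal X$. We write $X\models p$ if $p\in I$ and $X\models{\sim}p$ if $p\notin K$. In the remaining case, $p$ is *undefined* in $X$. An interpretation $J$ is identified with $(J,J)$.

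We call $J$ a *completion* of $X$ if $I\subseteq J\subseteq K$. A literal, and hence a set of literals, holds in $X$ if and only if it holds in all completions of $X$.

**Definition 1** (RE-Model). A pair $(I,K)\in\mathcal X$ is an *RE-model* of $\pi$ if $I$ satisfies $\pi^K$. The RE-models of $\pi$ form the set $[\![\pi]\!]$, and those of a program or rule base are the ones common to its members. For a rule base we put $\langle\!\langle\mathcal R\rangle\!\rangle=\{[\![\Pi]\!]\mid\Pi\in\mathcal R\}$.

Unfolding the reduct shows that default literals behave like additional atoms, much as in [1]:

$$X\notin[\![\pi]\!]\iff X\models B_\pi\text{ and $X$ satisfies no literal of }H_\pi.\tag{1}$$

Also, $(I,J)\in[\![\mathcal R]\!]$ means that $I$ satisfies $\mathcal R^J$, so

$$J\in[\![\mathcal R]\!]_{\sf SM}\iff\{I\subseteq J\mid(I,J)\in[\![\mathcal R]\!]\}=\{J\}.\tag{2}$$

### 2.3. Rule Updates

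A *dynamic logic program* (DLP) is a finite sequence $\mathbf P=\langle\mathcal P_i\rangle_{i<n}$ of non-disjunctive programs. Its rules form the set $\mathsf{all}(\mathbf P)$, in which occurrences in different programs count as different rules. A rule of $\mathcal P_j$ is *later* than a rule of $\mathcal P_i$ if $j>i$.

**Definition 2** (JU- and UA-Semantics [5, 2]). A rule $\sigma$ *attacks* $\pi$ in $J$ if $\sigma$ is later than $\pi$, $H_\sigma=\{\overline L\mid L\in H_\pi\}$ and $J\models B_\sigma$. The set $\mathsf{rej}_{\sf JU}(\mathbf P,J)$ consists of the rules attacked in $J$. The set $\mathsf{rej}_{\sf UA}(\mathbf P,J)$, defined from the last program backwards, consists of the rules attacked in $J$ by a rule outside $\mathsf{rej}_{\sf UA}(\mathbf P,J)$.

For $\mathsf S\in\{\mathsf{JU},\mathsf{UA}\}$, the set $[\![\mathbf P]\!]_{\sf S}$ of *S-models* consists of those $J$ that are stable models of $\mathsf{all}(\mathbf P)\setminus\mathsf{rej}_{\sf S}(\mathbf P,J)$.

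Note that a constraint can be attacked, but only by another constraint.

### 2.4. Exception-Based Operators

Given an interpretation $J$ and an atom $p$, make $p$ true, false or undefined and leave the other atoms as in $J$. We call the three results the *$p$-line through $J$*. The first two are its *ends* and the third is its *midpoint*.

A set $M\subseteq\mathcal X$ *forces $p$ at $J$* if it contains exactly one point of this line. If that point satisfies $L\in\{p,{\sim}p\}$, we also say that $M$ *forces $L$ at $J$*. Two sets are *in conflict on $p$ at $J$* if both force $p$ at $J$ and their points differ.

**Definition 3** (Exception Functions). Let $M,N\subseteq\mathcal X$. A pair $(I,K)$ belongs to $\delta_b(M,N)$ if it has a completion $J$ at which $M$ and $N$ are in conflict on some atom $p$ such that

$$p\in K\setminus I\ \Rightarrow\ J=K.$$

The set $\delta_c(M,N)$ is defined in the same way with the condition

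$$p\in K\setminus I\ \Rightarrow\ J=K\text{ and }J\notin M.$$

The functions $\delta_d$ and $\delta_e$ return $\mathcal X$ when $M=N$, and otherwise agree with $\delta_b$ and $\delta_c$, respectively.

For any of these functions $\delta$ and a rule base $\mathcal U$, put

$$M\lhd_\delta\mathcal U=M\cup\bigcup_{N\in\langle\!\langle\mathcal U\rangle\!\rangle}\delta(M,N).$$

A binary operator $\oplus$ on rule bases is *$\delta$-based* if, for all $\mathcal R$ and $\mathcal U$,

$$\langle\!\langle\mathcal R\oplus\mathcal U\rangle\!\rangle=\{M\lhd_\delta\mathcal U\mid M\in\langle\!\langle\mathcal R\rangle\!\rangle\}\cup\langle\!\langle\mathcal U\rangle\!\rangle.$$

The rule base $\bigoplus\mathbf P$ results from updating $\emptyset$ by $\mathcal P_0,\dots,\mathcal P_{n-1}$ in turn. Each rule thus evolves separately. Associating to the left, we have

$$[\![\textstyle\bigoplus\mathbf P]\!]=\displaystyle\bigcap_{\pi\in\mathsf{all}(\mathbf P)}\pi^\delta,\quad\text{where }\pi^\delta=[\![\pi]\!]\lhd_\delta\mathcal P_{i+1}\lhd_\delta\cdots\lhd_\delta\mathcal P_{n-1}\text{ for }\pi\in\mathcal P_i.\tag{3}$$

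## 3. Weakened Rules

In this section we describe the sets $\pi^\delta$ explicitly. From now on, the rules $\pi$ and $\sigma$ are non-disjunctive, and the triple $(\delta,\delta',\mathsf{rej})$ is fixed to be either

$$(\delta_b,\delta_d,\mathsf{rej}_{\sf JU})\qquad\text{or}\qquad(\delta_c,\delta_e,\mathsf{rej}_{\sf UA}).$$

We first name the syntactic situation that will turn out to produce conflicts.

**Definition 4** (Proper Rule and Opposition). A rule is *proper* if it is neither a constraint nor a local cycle. We say that $\sigma$ *opposes* $\pi$ in $J$ if both rules are proper, their heads are complementary and $J$ satisfies both bodies. For a non-disjunctive program $\mathcal U$, the set $\mathsf{opp}(\pi,\mathcal U)$ consists of the interpretations in which some rule of $\mathcal U$ opposes $\pi$.

Next, we add to a rule the exceptions that conflicts at a given set of interpretations would produce.

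**Definition 5** (Weakened Rule). Let $\pi$ be proper with head $L\in\{p,{\sim}p\}$ and let $C$ be a set of interpretations. The set $E(\pi,C)$ consists of the pairs $(I,K)$ that have a completion $J\in C$ such that

$$p\in K\setminus I\ \Rightarrow\ J=K\text{ and, if $\delta=\delta_c$, also }J\not\models L.$$

For a rule that is not proper, put $E(\pi,C)=\emptyset$. In both cases, the *weakened rule* is $W(\pi,C)=[\![\pi]\!]\cup E(\pi,C)$.

Clearly $W(\pi,\emptyset)=[\![\pi]\!]$, and $E(\pi,\cdot)$ distributes over unions. In particular, $W(\pi,C)$ grows with $C$.

**Example 6.** Over the atoms $p$ and $q$, the fact $\pi=(p.)$ is opposed by $({\sim}p\leftarrow{\sim}q.)$ in the members of $C=\{\emptyset,\{p\}\}$. The set $W(\pi,C)$ adds to $[\![\pi]\!]$ the pairs $(\emptyset,\emptyset)$ and $(\emptyset,\{q\})$, and for $\delta=\delta_b$ also $(\emptyset,\{p\})$. It forces $p$ exactly where $q$ is true. It does not force $q$ at $\emptyset$, because the end $(\emptyset,\emptyset)$ of the $q$-line is accompanied by the midpoint $(\emptyset,\{q\})$.

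This is the general pattern: a weakened rule still forces its head, only in fewer interpretations.

**Lemma 7** (Forcing).

1. *If $\pi$ is not proper, then $[\![\pi]\!]$ forces no atom anywhere.*
2. *Let $\pi$ be proper with head $L\in\{p,{\sim}p\}$, and let $C$ be closed under changing the truth value of $p$. Then $W(\pi,C)$ forces $L$ at every $J\notin C$ with $J\models B_\pi$, and forces nothing else.*

*Proof.* See Appendix A. ∎

Consequently, an update merely enlarges $C$.

**Proposition 8** (Closed Form). *For all non-disjunctive programs $\mathcal U_1,\dots,\mathcal U_k$,*

$$[\![\pi]\!]\lhd_\delta\mathcal U_1\lhd_\delta\cdots\lhd_\delta\mathcal U_k=W\bigl(\pi,\mathsf{opp}(\pi,\mathcal U_1\cup\dots\cup\mathcal U_k)\bigr).$$

*Proof.* See Appendix A. ∎

The closed form also shows that the extra clause in $\delta'$ discards only redundant sets.

**Corollary 9** (RE-Models of an Updated Program). *Let $\mathbf P$ be a DLP and $\oplus$ a $\delta$- or $\delta'$-based operator. For $\pi\in\mathsf{all}(\mathbf P)$, let $C_\pi$ be the set of interpretations in which a later rule opposes $\pi$. Then*

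$$[\![\textstyle\bigoplus\mathbf P]\!]=\displaystyle\bigcap_{\pi\in\mathsf{all}(\mathbf P)}W(\pi,C_\pi).$$

*Proof.* See Appendix A. ∎

## 4. Stable Models of Updated Programs

By (2), the stability of $J$ depends only on the pairs $(I,J)$. For this purpose, each weakened rule can either be dropped or be replaced by the original rule. The following notion tells the two cases apart.

**Definition 10** (Overridden Rule). A rule $\pi\in\mathsf{all}(\mathbf P)$ is *overridden* in $J$ if a later rule opposes it in $J$ and, in case $\delta=\delta_c$, $J$ violates $\pi$. These rules form the set $\mathsf{ovr}(\mathbf P,J)$.

**Proposition 11** (Stable Models of an Updated Program). *Let $\mathbf P$ be a DLP and $\oplus$ a $\delta$- or $\delta'$-based operator. Then $J$ is a stable model of $\bigoplus\mathbf P$ if and only if it is a stable model of $\mathsf{all}(\mathbf P)\setminus\mathsf{ovr}(\mathbf P,J)$.*

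*Proof.* See Appendix B. ∎

Exceptions play no further role, and it remains to compare two sets of rules.

**Proposition 12** (Overridden vs. Rejected Rules). *Let $\mathbf P$ be a DLP and $J$ an interpretation. Put $\mathcal O=\mathsf{all}(\mathbf P)\setminus\mathsf{ovr}(\mathbf P,J)$ and $\mathcal Q=\mathsf{all}(\mathbf P)\setminus\mathsf{rej}(\mathbf P,J)$.*

1. *If $J$ satisfies $\mathcal O$, then $[\![\mathcal O]\!]$ and $[\![\mathcal Q]\!]$ contain the same pairs $(I,J)$.*
2. *If $J$ satisfies $\mathcal Q$ and $\mathsf{all}(\mathbf P)$ has no local cycles, then $J$ satisfies $\mathcal O$.*

*Proof.* See Appendix B. ∎

Together, the two propositions give the theorem of Slota and Leite.

**Theorem 13** (Characterisation of the JU- and UA-Semantics [10, Theorem 23]). *For every DLP $\mathbf P$, every $\delta_b$- or $\delta_d$-based operator $\oplus_1$ and every $\delta_c$- or $\delta_e$-based operator $\oplus_2$,*

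$$[\![\textstyle\bigoplus_1\mathbf P]\!]_{\sf SM}\subseteq[\![\mathbf P]\!]_{\sf JU}\qquad\text{and}\qquad[\![\textstyle\bigoplus_2\mathbf P]\!]_{\sf SM}\subseteq[\![\mathbf P]\!]_{\sf UA}.$$

*Both inclusions are equalities when $\mathsf{all}(\mathbf P)$ has no local cycles.*

*Proof.* See Appendix B. ∎

**Example 14.** With local cycles, both inclusions can be strict. In $\langle\{p.\},\{{\sim}p\leftarrow{\sim}p.\}\rangle$, the second rule attacks the first in $\emptyset$, which makes $\emptyset$ a JU- and UA-model. That rule is not proper, so it overrides nothing. By Proposition 11, the only stable model of the updated program is $\{p\}$.

## 5. Conclusion

We have proved the characterisation theorem of [10] for all four exception functions by describing what happens to a single non-disjunctive rule. Under $\delta_b$ and $\delta_c$, its whole update history is summarised by one set of two-valued interpretations. The choice between JU and UA then comes down to whether a satisfied rule can be overridden. The absence of local cycles is used only once, to turn attack into opposition.

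Lemma 7 relies on heads having at most one literal, since a disjunctive rule can force several atoms. It would be interesting to know whether a similarly simple closed form exists for disjunctive programs.

## Appendix A. Proofs: Weakened Rules

**Proof of Lemma 7.** Consider a line and a set $M\subseteq\mathcal X$. Suppose that, for some set $G$ of interpretations, every point $X$ of the line satisfies

$$X\in M\iff X\text{ has a completion in }G.\tag{A.1}$$

The completions of the midpoint are the two ends. So the midpoint is in $M$ exactly when at least one end is. Hence $M$ contains zero, two or three points of the line, and forces nothing on it.

(1) If the head of $\pi$ is a literal of its body, then $[\![\pi]\!]=\mathcal X$ by (1), and nothing is forced. Otherwise the head is empty or its complement is in the body. Then no $X$ satisfies both the body and a head literal, so $X\in[\![\pi]\!]$ if and only if $X\not\models B_\pi$. Thus (A.1) holds on every line, with $G$ the set of interpretations that do not satisfy $B_\pi$.

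(2) Put $M=W(\pi,C)$ and $G=C\cup\{J\mid J\not\models B_\pi\}$. Every $X$ with $X\models L$ is in $M$. Every $X$ with $X\models\overline L$ satisfies (A.1), by (1) and Definition 5, because $p$ is defined in $X$. On a $q$-line with $q\neq p$, either all points satisfy $L$ or all satisfy $\overline L$. So nothing is forced there.

Now take the $p$-line through $J$. The end that satisfies $L$ is in $M$. Since $p$ does not occur in $B_\pi$, the set $G$ is closed under changing the value of $p$. Therefore the other end is in $M$ if and only if $J\in G$. If $J\in G$, then $M$ contains two points and forces nothing on this line. If $J\notin G$, then the midpoint satisfies $B_\pi$, does not satisfy $L$ and has no completion in $C$. So it is outside $M$, and $M$ forces $L$ at $J$. ∎

**Proof of Proposition 8.** If $\pi$ is not proper, then $[\![\pi]\!]$ has no conflicts by Lemma 7(1), and both sides equal $[\![\pi]\!]$.

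Let $\pi$ be proper with head $L\in\{p,{\sim}p\}$, and let $C$ be closed under changing the value of $p$. Apply Lemma 7 to $W(\pi,C)$ and to $[\![\sigma]\!]=W(\sigma,\emptyset)$. These sets can be in conflict only on $p$, and they are so exactly at the members of $\mathsf{opp}(\pi,\{\sigma\})\setminus C$. At such a $J$ the set $W(\pi,C)$ forces $L$, so $J\notin W(\pi,C)$ if and only if $J\not\models L$. Definitions 3 and 5 now give

$$\delta\bigl(W(\pi,C),[\![\sigma]\!]\bigr)=E\bigl(\pi,\mathsf{opp}(\pi,\{\sigma\})\setminus C\bigr).$$

Taking the union over all $\sigma$ in a non-disjunctive program $\mathcal U$, we get

$$W(\pi,C)\lhd_\delta\mathcal U=W\bigl(\pi,C\cup\mathsf{opp}(\pi,\mathcal U)\bigr).$$

The enlarged set is again closed under changing the value of $p$, because $p$ occurs neither in $B_\pi$ nor in the body of a rule that opposes $\pi$. Start from $C=\emptyset$ and repeat this step $k$ times. ∎

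**Proof of Corollary 9.** By Proposition 8, $\pi^\delta=W(\pi,C_\pi)$. In view of (3), it remains to show that $\bigcap_\pi\pi^{\delta'}=\bigcap_\pi\pi^\delta$.

The computations of $\pi^{\delta'}$ and $\pi^\delta$ agree unless, just before some program $\mathcal P_j$ is applied, the current set equals $[\![\sigma]\!]$ for some $\sigma\in\mathcal P_j$. In that case call $\pi$ *erased*, and take the first such $j$. Then $\pi^{\delta'}=\mathcal X$, while Proposition 8 and the monotonicity of $W(\sigma,\cdot)$ give

$$\pi^\delta=[\![\sigma]\!]\lhd_\delta\mathcal P_j\lhd_\delta\cdots\lhd_\delta\mathcal P_{n-1}\supseteq W(\sigma,C_\sigma)=\sigma^\delta.$$

As $\sigma$ is later than $\pi$, repeating this argument leads to a rule $\rho$ that is not erased and has $\rho^\delta\subseteq\pi^\delta$. So the erased rules can be omitted from both intersections, and the remaining terms coincide. ∎

## Appendix B. Proofs: Stable Models of Updated Programs

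**Proof of Proposition 11.** We use Corollary 9 and consider only pairs $X=(I,J)$, each of which has $J$ as a completion. If $\pi$ is overridden in $J$, then $J\in C_\pi$ witnesses that every such $X$ is in $E(\pi,C_\pi)$.

Let $\pi$ not be overridden. We claim that

$$X\in W(\pi,C_\pi)\iff X\in[\![\pi]\!]\qquad\text{whenever $X=(J,J)$ or $J$ satisfies $\pi$.}\tag{B.1}$$

Suppose that $X\in E(\pi,C_\pi)\setminus[\![\pi]\!]$. Then $\pi$ is proper, say with head $L\in\{p,{\sim}p\}$, and $X\models B_\pi$, $X\not\models L$.

- If $X=(J,J)$, then $J$ violates $\pi$. Being the only completion of $X$, it also lies in $C_\pi$.
- If $J$ satisfies $\pi$, then $J\models B_\pi$ gives $J\models L$. So $X\not\models\overline L$, and $p$ is undefined in $X$. Definition 5 then yields $J\in C_\pi$ and $\delta=\delta_b$.

Either way $\pi$ is overridden, a contradiction. This proves (B.1).

Put $\mathcal O=\mathsf{all}(\mathbf P)\setminus\mathsf{ovr}(\mathbf P,J)$. If $J$ violates a rule of $\mathcal O$, then by (B.1) the pair $(J,J)$ is in neither $[\![\bigoplus\mathbf P]\!]$ nor $[\![\mathcal O]\!]$. Otherwise, by (B.1), these two sets contain the same pairs $(I,J)$. In both cases the result follows from (2). ∎

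**Proof of Proposition 12.** A rule whose body is false in $J$ has every $(I,J)$ as an RE-model, and it neither attacks nor opposes any rule in $J$. We may therefore discard such rules and assume that all bodies are true in $J$. A rule is then satisfied exactly when its head is a literal true in $J$. A later rule opposes $\pi$ exactly when it attacks $\pi$ and both rules are proper. Let $V$ be the set of violated rules, and omit the arguments $(\mathbf P,J)$.

(1) The assumption is $V\subseteq\mathsf{ovr}$. In particular, all violated rules are proper.

Let $\delta=\delta_b$, so that $\mathsf{ovr}\subseteq\mathsf{rej}$. Take $\pi\in\mathsf{rej}\setminus\mathsf{ovr}$ and a rule $\sigma$ attacking it. Since $\pi\notin V$, its head is a literal $L$ true in $J$. So $\sigma$ is violated and hence proper. As $\sigma$ does not oppose $\pi$, the rule $\pi$ must be a local cycle. Its body is true in $J$, so it contains $L$ rather than $\overline L$. Thus $[\![\pi]\!]=\mathcal X$, and $\mathcal O$ differs from $\mathcal Q$ only by such rules.

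Let $\delta=\delta_c$, so that $\mathsf{ovr}=V$. We show that $\mathsf{rej}=V$, by induction from the last program backwards. By the inductive hypothesis, $\pi\in\mathsf{rej}$ if and only if $\pi$ is attacked by a satisfied rule. Any such $\pi$ is violated. Conversely, a violated $\pi$ is overridden, so it is attacked by a proper rule. The head of that rule is true in $J$ because the head of $\pi$ is false. Hence $\mathcal O=\mathcal Q$.

(2) The assumption is $V\subseteq\mathsf{rej}$, so every violated rule is attacked. No constraint remains, since a latest one would be violated but not attacked. As there are no local cycles, all rules are proper. Every violated rule is therefore opposed by a later rule, which gives $V\subseteq\mathsf{ovr}$. ∎

**Proof of Theorem 13.** Let $\oplus$ be $\delta$- or $\delta'$-based, let $J$ be an interpretation, and take $\mathcal O$ and $\mathcal Q$ as in Proposition 12. By Proposition 11, we need to compare the stability of $J$ for $\mathcal O$ and for $\mathcal Q$.

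If $J$ is a stable model of $\mathcal O$, then it satisfies $\mathcal O$. By Proposition 12(1) and (2) of Section 2, it is a stable model of $\mathcal Q$. If $J$ is a stable model of $\mathcal Q$ and there are no local cycles, then $J$ satisfies $\mathcal O$ by Proposition 12(2). Applying Proposition 12(1) again shows that it is a stable model of $\mathcal O$. ∎
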